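# Interior Localization in Planar Sensor Networks with Logarithmically Many Beacons

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how many beacons are needed to localize a sensor network from connectivity when its environment is unknown. We consider about $n$ random sensors of bounded mean degree in a smooth planar field that may have holes. The sensor density and the isotropic radio range are unknown Lipschitz functions of position, with the network above the percolation threshold everywhere. Unknown fading may extend links by up to half a range. We prove three results. First, $O(\log n)$ well-spread beacons suffice to locate all interior sensors of the largest component to within $(\log n)^{O(1)}$ radio ranges, in polynomial time and with probability tending to one. Here "interior" means at a fixed relative distance from the border. Second, no algorithm achieves this with $o(\log n)$ beacons, and near the border every algorithm needs $n^{\Omega(1)}$ beacons. Third, under a mild separation condition on the beacons, algorithms that use only hop counts to beacons need $n^{\Omega(1)}$ beacons even in the interior. Our algorithm is a support vector regression whose kernel comes from a Riemann surface built out of the connectivity graph.**

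***Index Terms*— Sensor localization, range-free localization, support vector machines, random geometric graphs, quasiconformal maps**

## I. Introduction

In range-free localization, a few nodes called beacons know their positions, and the other positions must be inferred from the connectivity graph. Tran and Nguyen [1] treated this as a learning problem. Their algorithm, LSVM, describes each node by its hop counts to the beacons and trains a support vector machine on the beacons. It needs no model of the deployment or of radio propagation, and they argue that its error becomes small when there are enough beacons. Beacons are expensive, however, so the central question is how many are enough.

We study this question under three requirements. (R1) The mean degree is bounded, and may be arbitrarily close to the percolation threshold. (R2) The holes, density, radio range and fading law are unknown, and the density and range vary across the field. (R3) The only data are the graph, the beacon positions and the scale of the field.

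Existing guarantees do not meet these requirements. The bounds for hop-count methods in [3], [4] need a growing degree. The reconstruction results of [5]–[7] need polynomial degree, where they can be very accurate. For constant degree, Dubin, Gorski and Michelen [8] recently proved that the rescaled hop metric of a uniform random geometric graph converges to the underlying metric. This gives an error of $o(L)$ in a field that is $L$ radio ranges wide. Under (R2), hop counts are not even asymptotically proportional to Euclidean distances.

Let the field have width of order $L$, so that $n\asymp L^2$. Let there be $k\le L^c$ beacons, and consider a sensor at distance $\delta L$ from the border. In the model of Section III-A we prove the following.

- With well-spread beacons and probability at least $1-2/k$, our algorithm has error at most
$$L e^{-ck\delta^2}+(k\log L)^C$$
at every sensor of the largest component with $\delta\ge C\sqrt{(\log k)/k}$ (Theorem 3.6).
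- For any placement of non-adjacent beacons in a disc, every algorithm has worst-case error at least $c(1+L\delta^3e^{-6k\delta})$, for $\delta\le 1/2$ (Theorem 4.2).
- For mildly separated beacons, every algorithm that sees only hop counts to beacons has worst-case error at least $cLk^{-17}$ (Theorem 4.3). This class includes DV-Hop [2] and LSVM without its mass-spring refinement.

Thus $\Theta(\log n)$ beacons are necessary and sufficient for polylogarithmic accuracy in the interior. Reducing the graph to its beacon hop counts increases that number exponentially. The border problem discussed in [1] turns out to be inherent when the environment is unknown.

The reason is geometric. A conformal deformation of the field can be absorbed into the unknown density and range, so the graph cannot detect it. We show that the graph determines everything else, up to a polylogarithmic error. The beacons then have only one holomorphic function to learn, and this can be learned exponentially fast away from the border.

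The closest algorithmic work is that of Jin, Xia, Wu and Gu [10], who model a network as a triangulated surface with hop-count lengths and then flatten it. Landmark Delaunay complexes appear in [9]. We know of no error rate for these methods under (R1) and (R2). The closest mathematical work is [11], [12], where random quasiconformal maps are shown to converge to deterministic limits. We need a quantitative statement of this kind for a dependent, non-stationary coefficient. We obtain it with an expansion over irreducible paths, an idea used by Bourgain [13] and by Kim and Lemm [14].

Section II collects the results we cite. Section III presents the algorithm and its error analysis. Section IV proves the lower bounds, and Section V concludes.

## II. Quasiconformal Maps, Percolation and Concentration

We identify the plane with $\mathbb C$ and write $B(x,r)$ for a disc.

**Quasiconformal maps** [15, Chs. 4–5]. Let $\mathcal C$ be convolution with $1/(\pi z)$, and let $S$ be principal-value convolution with $-1/(\pi z^2)$. The operator $S$ is bounded on $L^p$ for $1<p<\infty$, and $|\mathcal C\omega(z)-\mathcal C\omega(z')|\le C\|\omega\|_4|z-z'|^{1/2}$.

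Let $\mu$ have compact support and sufficiently small supremum norm. Then
$$\omega=\mu(1+S\omega),\qquad f(z)=z+\mathcal C\omega(z)\tag{1}$$
define the *principal solution* $f$ of $\bar\partial f=\mu\,\partial f$. It is a quasiconformal homeomorphism of $\mathbb C$ with $\bar\partial f=\omega$ and $\partial f=1+S\omega$, and $\|\omega\|_p\le2\|\mu\|_p$ for $p=4,5$. Its inverse is a principal solution whose coefficient obeys the same bound. Every continuous $W^{1,2}_{\rm loc}$ solution on an open set is a holomorphic function of $f$.

**Percolation.** The Gilbert graph joins the points of a Poisson process of intensity $\lambda$ that are within distance 1. Its critical intensity satisfies $\lambda_c<3.4$. Fix $\lambda>\lambda_c$. An added node lies in the infinite component with positive probability, and a large $5K\times K$ rectangle is crossed lengthwise with probability at least $1-e^{-cK}$ [16, Chs. 9–10]. The hop count between the nodes of the infinite component nearest to $0$ and to $t$, divided by $t$, converges to a finite constant as $t\to\infty$ [17].

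**Concentration.** Let $T$ be a function of independent variables $X=(X_i)$. Suppose that each $X$ has an index set $I(X)$ of size at most $N$ such that
$$T(X')\le T(X)+b\,\#\{i\in I(X):X_i'\ne X_i\}\quad\text{for all }X'.$$
Talagrand's inequality [18] gives $\Pr(|T-\operatorname{med}T|\ge t)\le4e^{-t^2/(4b^2N)}$. If instead changing $X_i$ changes $T$ by at most $c_i$, McDiarmid's inequality [19] gives $\Pr(|T-\mathbb ET|\ge t)\le2e^{-2t^2/\sum c_i^2}$.

## III. LBK: Localization with a Bergman Kernel

### A. Network model

Fix $\Lambda\ge10$. A *terrain* consists of the following.

- A connected open set $\Omega\subset B(0,\Lambda)$ with $C^2$ boundary. Each boundary point is touched by a disc of radius $1/\Lambda$ inside $\Omega$ and by one outside. Holes are allowed.
- Two $\Lambda$-Lipschitz functions $\rho,R:\mathbb C\to[1/\Lambda,\Lambda]$ with $\rho R^2\ge\lambda_c+1/\Lambda$.
- A fading law $\nu$ on $[1,3/2]$.

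The field is $F=L\Omega$. The sensors form a Poisson process on $F$ with intensity $\rho(z/L)$. Each pair $u,v$ draws an independent $\Theta_{uv}\sim\nu$ and is linked if
$$|u-v|\le\Theta_{uv}\,R\big((u+v)/(2L)\big).$$
A link is *sure* if it would exist with $\Theta_{uv}=1$. Let $G$ be the graph of the sensors and $h$ its hop distance. The *depth* of a point of $F$ is its distance from $\partial F$.

Beacons are added at $Lb_1,\dots,Lb_k$, where the *sites* $b_i\in\Omega$ are fixed. They are linked by the same rule. The sites are *well spread* if they are $k^{-2}$-separated, and every disc in $\Omega$ of radius $t\ge\Lambda\sqrt{(\log k)/k}$ contains a $k^{-1/2}$-separated set of at least $kt^2/\Lambda$ sites. After enlarging $\Lambda$, grids are well spread, and so are uniformly random sites with probability $1-O(1/k)$.

The algorithm receives the graph, the beacon positions and $L$. Positive constants $c,C$ depend only on $\Lambda$, and $L$ is large. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $L$, uniformly over terrains.

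### B. SVM model

Let $\Sigma$ be an oriented open surface glued from flat triangles. A function on $\Sigma$ is *holomorphic* if it is continuous and is holomorphic inside each triangle. Given points $\pi_i\in\Sigma$ that represent beacons, we solve
$$\text{minimize }\int_\Sigma|g|^2\quad\text{over holomorphic }g\text{ with }|g(\pi_i)-Lb_i|\le\eta\text{ for all }i.\tag{2}$$
This is support vector regression with tolerance $\eta$. Its kernel is the Bergman kernel of $\Sigma$, the reproducing kernel of the square-integrable holomorphic functions.

### C. Algorithm

Put
$$K=\lceil\log^2L\rceil,\qquad \ell=K^{120},\qquad \eta=\ell^{13},\qquad d(u,v)=h(u,v)/\ell,$$
and let $\gamma$ be a small absolute constant. A sensor is *active* if at least $K^{15}$ sensors are within $K^{10}$ hops of it in $G$.

*Algorithm 3.1 (LBK):*

1) **Landmark phase.** Give the sensors independent uniform priorities, and scan the active ones in that order. Make $v$ a *landmark* unless one of the following holds:

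   a) an earlier landmark $u$ has $d(u,v)<1$;

   b) for some three earlier landmarks, the six $d$-distances among them and $v$ are within $\gamma$ of those among four points on a circle of radius at most 3.

2) **Surface phase.** Consider each triple $u_1,u_2,u_3$ of landmarks whose $d$-distances form a triangle of circumradius at most 2. Place every other landmark $v$ with $d(u_1,v)\le5$ by trilateration, that is, by subtracting its three squared-distance equations from one another. *Accept* the triple if none of these landmarks falls in the circumdisc.

   Glue the accepted triangles, with side lengths $h$. Remove the closed edges that lie in only one triangle. Let $\Sigma$ be the component with the most triangles.

3) **Training phase.** For a sensor $v$, let $\pi(v)$ be a vertex of $\Sigma$ nearest to it in hops. Beacon $i$ is *usable* if it has an active neighbor $v$ with $d(v,\pi(v))\le2$; in that case put $\pi_i=\pi(v)$. Solve (2) with the usable beacons for both orientations of $\Sigma$. Let $g$ be the feasible solution of least norm.

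4) **Localization phase.** Output $\hat x(v)=g(\pi(v))$.

If a step is undefined, the output is arbitrary. Rule 1b makes the Delaunay triangulation stable under measurement errors, as in [22].

### D. Error analysis

Let $G^+$ be the sensor network extended to the whole plane, so that $G$ is its restriction to $F$. Let $G^x$ be the *frozen* network on the plane, with constant density $\rho(x/L)$ and constant range $R(x/L)$. Its law is invariant under rigid motions.

We obtain all these networks by thinning one Poisson process, with common fading variables and priorities. Counting the expected number of differing nodes and links gives, for $a\ge1$,
$$\Pr\big(G^+\text{ and }G^x\text{ differ on }B(y,a)\big)\le Ca^2(a+|x-y|)/L.\tag{3}$$

For any square grid, this construction is a function of independent variables attached to the squares. The variable of a square lists its marked points, together with the fading variables, indexed by rank, for their pairs with points of the same or later squares. Changing it affects only the nodes of that square and their links.

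We use two consequences of the smoothness of $\Omega$. The points of depth greater than $t$ form a connected set when $t\le cL$. Also, a segment of length at most $L^{1/3}$ whose ends have depth at least $t\ge2$ has depth at least $t-1$ throughout.

*1) Hop counts at small scales.*

**Lemma 3.1 (Connectivity):** There is a constant $C_0$ such that, w.o.p., $G^+$ has a *main* component with the following properties in $B(0,3\Lambda L)$. Call a sensor *deep* if its depth is at least $2C_0K$.

(a) Every disc of radius $K$ contains at most $CK^2$ nodes.

(b) Every point is within $CK$ of a main node, and every path of diameter at least $CK$ is in the main component. Main nodes $u,v$ are joined by a path of at most $CK(|u-v|+K)$ hops that stays within $C_0K$ of the segment $uv$.

(c) Deep main nodes are active. Every active sensor is within $K^{10}$ hops in $G$ of a deep main node. The largest component of $G$ consists of main nodes.

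*Proof:* Part (a) is a Poisson tail bound.

Take a grid of side $K$. Center a horizontal and a vertical $5K\times K$ rectangle on each square meeting $B(0,4\Lambda L)$. In each rectangle the sure links contain a scaled Gilbert graph of intensity $\lambda_c+1/(2\Lambda)$. Hence, w.o.p., all these rectangles are crossed lengthwise by sure links.

Suppose a link crosses a sure link, and let $R$ be the local range. One end of the first link is within $0.76R$ of the sure link. It is therefore within $(0.76^2+0.51^2)^{1/2}R<0.92R$ of an end of the sure link, and is adjacent to it. So the crossings lie in one component, and any path that leaves the $3\times3$ block around its starting square joins them there. Following crossings along $uv$ and counting nodes by (a) proves (b).

A deep main node has at least $cK^{16}$ deep main nodes within distance $c'K^9$. By (b), it reaches them inside $F$ in at most $K^{10}$ hops, so it is active. Conversely, a connected set of $K^{15}$ nodes is main by (a) and (b). This applies to the largest component of $G$, and to the $K^{10}$-hop ball of an active sensor. By (a), at most $CK^{11}$ sensors in that ball are not deep. ∎

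The next proof combines a truncated distance, in the spirit of [20], with the use of isotropy in [21].

**Lemma 3.2 (Hop Counts):** Let $K^{120}\le r\le L^{1/7}$ and $|x|\le2\Lambda L$. There is a deterministic $s(x)\in[c,C]$ such that, w.o.p., all sensors $u,v\in B(x,r)$ satisfy
$$h(u,v)\ge s(x)|u-v|-r^{4/5},$$
and all active ones satisfy
$$h(u,v)\le s(x)|u-v|+r^{4/5}.$$
For given $\nu,r,L$, the product $s(x)R(x/L)$ depends only on $(\rho R^2)(x/L)$.

*Proof:* Rescale lengths so that the range at $x$ is 1. Put $a=10\Lambda r$, $W=K^3$ and $\Delta=W^2\sqrt r$. A *route* consists of links of $G^+$, each of cost 1, and straight jumps between arbitrary points, each of cost $W(1+\text{length})$. Let $T(y,z)$ be the least cost of a route from $y$ to $z$. Define $T^x$ in the same way from $G^x$, and let $m(t)$ be the least median of $T^x$ at distance $t$.

For $y,z\in B(x,2a)$, an optimal route costs at most $CWr$. It therefore stays in $B(x,CWr)$ and uses nodes from at most $CWr$ unit squares. If the variable of one of these squares changes, replace the part of the route from the first to the last link with an end in that square by one jump. This costs at most $CW$, and can be repeated for each changed square.

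Talagrand's inequality shows that $T(y,z)$ and $T^x(y,z)$ are w.o.p. within $\Delta$ of their medians. By (3) they are equal with probability at least $1/2$, so the medians differ by at most $2\Delta$. Moving an endpoint by $O(1)$ changes a cost by $O(W)$. A union bound over a unit net now gives, w.o.p.,
$$|T(y,z)-m(|y-z|)|\le C\Delta\qquad\text{for all }y,z\in B(x,2a).$$

Let $t,t'\ge0$ with $t+t'\le a$. The triangle inequality gives $m(t+t')\le m(t)+m(t')+C\Delta$. A route from $x$ to $x+t+t'$ passes a point at distance $t$ from its start and then a point at distance $t'$ from its end. Splitting it there costs $O(W)$, so also $m(t+t')\ge m(t)+m(t')-C\Delta$.

Put $s=m(a)/a$ and $e(t)=m(t)-st$. For $t\le a/2$, both $e(2t)-2e(t)$ and $e(t)+e(a-t)$ are $O(\Delta)$. Thus $\sup|e|\le\frac12\sup|e|+C\Delta$ on $[0,a]$, and
$$T(y,z)=s|y-z|+O(\Delta)\qquad\text{on }B(x,a/2).\tag{4}$$
Links have bounded length, so $s\ge c$. Since $G^x$ contains a Gilbert graph of intensity $\lambda_c+1/\Lambda$, the result of [17] gives $s\le C$. The number $s$ depends only on the rescaled frozen model, which gives the last assertion. The lower bound follows from $h\ge T$.

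For main nodes, $T$ equals the hop distance in $G^+$. Indeed, suppose a route makes $j\ge1$ jumps of total length $t$ between consecutive visits to the main component. The other components have diameter at most $CK$, so its displacement is at most $t+CKj$. By Lemma 3.1(b), this part can be replaced by a path of at most $W(j+t)$ hops.

Finally, let $u,v$ be active and put $t_0=K\sqrt{r\Delta}=K^4r^{3/4}$. By Lemma 3.1 there are main nodes $u',v'$ of depth at least $t_0$, within distance $Ct_0$ of $u,v$ and within $CKt_0$ hops of them in $G$. By (4), a node $y\in B(x,a/2)$ on a shortest $G^+$-path from $u'$ to $v'$ satisfies
$$|u'-y|+|y-v'|\le|u'-v'|+C\Delta.$$
The path therefore cannot leave the $C\sqrt{r\Delta}$-neighborhood of the segment $u'v'$, and so it lies in $F$. Hence $h(u,v)\le s|u-v|+CK^5r^{3/4}$. The last term is at most $r^{4/5}$. ∎

*2) The surface.*

Draw each accepted triangle at the true positions of its vertices. Let $z\mapsto\alpha z+\beta\bar z+\text{const}$ be an orientation-preserving affine map from it onto its flat copy. Put $\mu=\beta/\alpha$ inside the triangle, and $\mu=0$ outside all triangles.

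We also need a strictly local version of $\mu$. Put $D=\ell^4$ and $\kappa=1/K$. To define $\tilde\mu(z)$, select landmarks and accept triangles using only the subnetwork in $B(z,D)$. If $z$ lies inside exactly one accepted triangle and its coefficient has modulus at most $\kappa$, let $\tilde\mu(z)$ be that coefficient. Otherwise let $\tilde\mu(z)=0$.

**Lemma 3.3 (Surface):** W.o.p., the accepted triangles are faces of a Delaunay triangulation of the true landmark positions. This identifies $\Sigma$ with a planar open set containing all points of depth at least $C\ell$. Every active sensor of that depth has $d(v,\pi(v))\le2$. The flat area on $\Sigma$ is within constant factors of Lebesgue measure, and $\mu=\tilde\mu$.

*Proof:* Apply Lemma 3.2 with $r=C\ell$ at all integer points of $B(0,2\Lambda L)$. Around such a point $x$, dilate the plane by $s(x)/\ell$. Within distance 100 of $x$, the function $d$ then agrees with Euclidean distance on active sensors up to $K^{-2}$, and the active sensors are $K^{-2}$-dense in the field. For large $C$, all active sensors within $d$-distance 50 of an active sensor near $x$ lie in this disc.

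Let $p$ have dilated depth at least 1. We claim that a landmark is within distance $1.2$ of $p$. Otherwise every active sensor in $B(p,0.1)$ was rejected by rule 1b. The landmarks are separated, so only boundedly many triples can be responsible. A triangle with sides at least $1-\gamma$ and circumradius at most 3 has angles bounded below. Hence each rejected sensor is within $O(\gamma)$ of one of boundedly many circles of radius at most 4. For small $\gamma$, such sensors cannot be $K^{-2}$-dense in $B(p,0.1)$. This proves the claim.

Consider a triple tested in the surface phase. No fourth landmark is within $\gamma/3$ of its true circumcircle, since rule 1b would have rejected the last of the four. Trilateration has error $O(K^{-2})$, so the test correctly decides whether the circumdisc is empty. Thus accepted triangles are Delaunay, and all Delaunay triangles of circumradius at most $1.5$ are accepted. By the claim, these cover the points of dilated depth at least 10.

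Return to the original units. The points of depth greater than $C\ell$ form a connected set that meets at least $cL^2/\ell^2$ triangles. Only $O(L/\ell)$ triangles miss this set, so it lies in $\Sigma$. The claim gives the bound on $d(v,\pi(v))$. Each affine map differs from a similarity of ratio $s(x)$ by a relative error $O(K^{-2})$. This gives the area comparison and $|\mu|\le\kappa$.

Each decision of the algorithm depends on the network, and on earlier landmark decisions, within distance $C\ell$. If $\mu(z)\ne\tilde\mu(z)$, tracing the disagreement back toward $\partial B(z,D)$ gives a chain of $J=\lceil\ell^{5/2}\rceil$ sensors with monotone priorities and consecutive distances at most $C\ell$. By Lemma 3.1(a), the probability that such a chain exists anywhere is at most $CL^2(C\ell^2)^J/J!$. This decays faster than every power of $L$. ∎

*3) The surface has the conformal structure of the field.*

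Each triangle is slightly distorted, and these distortions could accumulate to an error of $L/\operatorname{polylog}L$. The key lemma shows that they cancel.

**Lemma 3.4 (Cancellation):** Let $f$ be the principal solution for $\tilde\mu$, and let $J_f$ be its Jacobian. W.o.p.,
$$\sup_z|f(z)-z|\le CD^3\log^2L\le\eta/4,\qquad\int_\Sigma J_f^2\le CL^2.$$

*Proof:* Write $\mu$ for $\tilde\mu$, and rescale lengths by $1/D$. Index unit squares by $A\in\mathbb Z^2$ and put $|\phi|_A=\|\phi\|_{L^4(A)}$. The restriction of $\mu$ to a square depends only on the variables of the surrounding $3\times3$ block. Its support lies in the set $\mathcal A$ of squares within distance 1 of the field.

Cut off the kernel of $S$ at radius $L$. This does not change the equation for $\omega$ in (1), or the values of $S\omega$ on $\mathcal A$. We have
$$|S(1_{A'}\phi)|_A\le q(A-A')\,|\phi|_{A'},\qquad q(a)=\frac{C\,1_{|a|\le2L}}{(1+|a|)^2}.$$
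Put $\sigma=\sum_aq(a)\le C\log L$, so that $\kappa\sigma\to0$. The Neumann series gives $|\omega|_A\le2\kappa$ and $|1+S\omega|_A\le2$. Since $J_f\le|\partial f|^2$, this proves the Jacobian bound. By Hölder's inequality,
$$|\mathcal C\phi(z)|\le C\sum_A\frac{|\phi|_A}{1+|z-A|}.\tag{5}$$
Let $\|\phi\|_*$ be the supremum over $z$ of the sum in (5).

*Fluctuations.* Changing the variable of a square $Y$ replaces $\mu,\omega$ by $\mu',\omega'$, where
$$\omega'-\omega=\sum_{j\ge0}(\mu'S)^j\big[(\mu'-\mu)(1+S\omega)\big].$$
Thus $|\omega'-\omega|_A\le C\kappa\,e(A-Y)$ for a fixed nonnegative sequence $e$ of sum 1. By (5) and Young's convolution inequality, the resulting bounds $c_Y$ on the change of $\mathcal C\omega(z)$ satisfy
$$\sum_Yc_Y^2\le C\kappa^2\sum_{A\in\mathcal A}(1+|z-A|)^{-2}\le C\log^{-3}L.$$
McDiarmid's inequality gives $|\mathcal C\omega(z)-\mathbb E\,\mathcal C\omega(z)|\le1$ w.o.p. A net of spacing $1/L$ and Hölder continuity make this bound uniform on $B(0,L)$, up to a constant. The maximum principle extends it to the plane.

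*An equation for the mean.* Let $Q=I-\mathbb E$ and $p=1+S\omega$. Then $p=\mathbb Ep+SQ(\mu p)$. Iterating, and using $\omega=\mu p$, we obtain
$$\mathbb E\omega=M1+MS\,\mathbb E\omega,\qquad M\phi=\sum_{j\ge0}\mathbb E\big[\mu(SQ\mu)^j\phi\big].$$
The operator $MS$ is dominated, square by square, by a convolution of total mass at most $2\kappa\sigma\le1/2$. The norm $\|\cdot\|_*$ is invariant under lattice translations, so
$$\|\mathbb E\omega\|_*\le2\|M1\|_*.\tag{6}$$

*The frozen model.* Fix $A_0\in\mathcal A$, and let $b(A_0)$ be 1 plus its distance from the border. Define $\mu^0$ by the same local rule as $\mu$, from the network frozen at the center of $A_0$. Define $M^0$ from $\mu^0$.

By translation invariance, $M^01$ is constant. A rotation by a right angle changes the sign of both $\mu^0$ and the kernel of $S$. The $j$th term of $M^01$ has $2j+1$ such factors, so rotation invariance gives $M^01=0$. Moreover, for every square $A$,
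$$\Pr(\mu\ne\mu^0\text{ on }A)\le\frac{CD^2(1+|A-A_0|)}{b(A_0)}.\tag{7}$$
If the block around $A$ lies in the field, this follows from (3) and $b(A_0)\le CL/D$. Otherwise $b(A_0)\le C(1+|A-A_0|)$, and the right side is at least 1.

*Comparison of the two models.* Write $\mu_A=1_A\mu$. On $A_0$, the function $M1$ is the absolutely convergent sum, over $j$ and $A_1,\dots,A_j$, of
$$\mathbb E\big[\mu_{A_0}SQ\mu_{A_1}SQ\cdots SQ\mu_{A_j}\big].\tag{8}$$
Call the sequence *reducible* if, for some $i$, the sets $\{A_0,\dots,A_{i-1}\}$ and $\{A_i,\dots,A_j\}$ are more than distance 5 apart. The two groups then depend on disjoint variables. Expectation over the second group commutes with everything to the left of the $i$th $Q$, and annihilates the output of that $Q$. So (8) vanishes for reducible sequences, in both models.

For the other sequences, expand each $Q$ as $I-\mathbb E$. This writes (8) as a signed sum of $2^j$ expectations of products, in which successive blocks of factors use independent copies of $\mu$. Couple each copy with a copy of $\mu^0$. The corresponding products agree unless the coefficients differ on some $A_i$. By (7), the difference between (8) and its frozen version has norm at most
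$$\frac{CD^2}{b(A_0)}(j+1)^2(2\kappa)^{j+1}(1+t)\prod_{i=1}^jq(A_i-A_{i-1}),$$
where $t$ is the length of the longest step $A_i-A_{i-1}$, and $t=0$ if $j=0$.

For $j\ge1$, suppose the longest step is the $i$th. Its factor satisfies $(1+t)q(A_i-A_{i-1})\le C$. Irreducibility provides indices $i'<i\le i''$ with $|A_{i'}-A_{i''}|\le5$. In the path on $\{0,\dots,j\}$, delete the edge $\{i-1,i\}$ and add the edge $\{i',i''\}$. The result is a tree. Summing over the squares from its leaves to its root $A_0$ gives at most $C\sigma^{j-1}$. There are at most $j^3$ choices of $i,i',i''$. Hence
$$|M1|_{A_0}=|M1-M^01|_{A_0}\le\frac{CD^2}{b(A_0)}\Big(\kappa+\sum_{j\ge1}j^5(2\kappa)^{j+1}\sigma^{j-1}\Big)\le\frac{CD^2}{b(A_0)}.$$

For $t,t'\ge1$, at most $Ctt'$ squares are within $t$ of a given point and within $t'$ of the border. Summing over dyadic $t,t'$ gives $\|M1\|_*\le CD^2\log^2L$. Combine this with (5), (6) and the fluctuation bound, and multiply by $D$ to return to the original units. ∎

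*4) Learning a holomorphic function.*

The Gaussian weight in the next proof comes from sampling theory in the Fock space [23].

**Lemma 3.5 (Interpolation):** Let $N\ge1$ be an integer, $A\ge1$ and $r\ge18t>0$. Let $\phi$ be holomorphic near $\overline{B(x,r)}$, with $|\phi|\le M$ on that disc. Suppose that for every $z_0\in B(x,r/2)$, the disc $B(z_0,t)$ contains $N$ points that are $t/(A\sqrt N)$-separated and at which $|\phi|\le\varepsilon$. Then
$$|\phi(x)|\le(CA)^N\varepsilon+M\exp\big(-Nr^2/(324t^2)\big).$$

*Proof:* Take $x=0$ and $a=N/(81t^2)$. Let $|\phi(z)|e^{-a|z|^2}$ attain its maximum $E$ over the closed disc at $z_0$. Then $|\phi(0)|\le E$. If $|z_0|\ge r/2$, then $E\le Me^{-ar^2/4}$ and we are done.

Otherwise put $\psi(z)=\phi(z)\exp(-a|z_0|^2-2a\bar z_0(z-z_0))$. This function is holomorphic, and
$$|\psi(z)|=|\phi(z)|\,e^{-a|z|^2}e^{a|z-z_0|^2}.$$
Thus $|\psi(z_0)|=E$, and $|\psi|\le e^NE$ on the circle $|z-z_0|=9t$. At the given points $z_1,\dots,z_N\in B(z_0,t)$ we have $|\psi|\le e^N\varepsilon$.

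Let $P$ be the polynomial of degree less than $N$ that interpolates $\psi$ at these points. Hermite's remainder formula on the circle gives
$$|\psi(z_0)-P(z_0)|\le(e/8)^NE\le E/2.$$
By packing, the $j$th nearest neighbor of $z_i$ among these points is at distance at least $ct\sqrt{j/N}/A$. Hence $\prod_{j\ne i}|z_i-z_j|\ge(ct/A)^{N-1}$. Lagrange's formula gives $|P(z_0)|\le(CA)^N\varepsilon$, and $E\le2|P(z_0)|$. ∎

**Theorem 3.6 (Localization Error):** There are $c,C>0$, depending only on $\Lambda$, with the following property. Let $L\ge C$ and $2\le k\le L^c$. Take any terrain and any $k$ well-spread sites. With probability at least $1-2/k$, every sensor $v$ in the largest component of $G$ whose depth $\delta L$ satisfies $\delta\ge C\sqrt{(\log k)/k}$ has
$$|\hat x(v)-v|\le Le^{-ck\delta^2}+(k\log L)^C.$$

*Proof:* We may assume that $k$ exceeds a large constant, since otherwise no sensor satisfies the depth condition. We work on the events of the preceding lemmas. Put $N=\lceil\log k\rceil$ and $t=C_1L\sqrt{(\log k)/k}$, with $C_1$ large.

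*Usable beacons.* Choose at most $Ck$ discs of radius $t/8$, consisting of points of depth at least $t/8$, so that every disc of radius $t/2$ in $F$ contains one of them. Each contains at least $cC_1^2\log k$ beacons that are $Lk^{-1/2}$-separated.

Each of these beacons is joined to distance $K^2$ by a path of sure links through sensors with probability at least $c$. Within one disc these events are independent, because they depend on disjoint regions. By Lemmas 3.1 and 3.3, each event makes its beacon usable. Chernoff's bound shows that, with probability at least $1-1/k$, every chosen disc contains $N$ separated usable beacons.

For a usable beacon put $z_i=f(\pi_i)$. Then $|z_i-Lb_i|\le C\ell+\eta/4\le\eta/2$. So every disc of radius $t$ in $F$ contains $N$ of the points $z_i$ that are $t/(2C_1\sqrt N)$-separated.

*The regression function.* Give $\Sigma$ its true orientation. Inside each triangle, $f$ and the flat coordinate solve the same Beltrami equation, so $f$ is holomorphic on $\Sigma$. It is feasible for (2), with $\|f\|_2\le CL^2$. Therefore $\|g\|_2\le CL^2$.

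A holomorphic function on $\Sigma$ is holomorphic across each unfolded edge, by Morera's theorem. It is thus a holomorphic function of $f$ away from the vertices, and the vertices are removable singularities. So $H=g\circ f^{-1}$ is holomorphic or antiholomorphic on $f(\Sigma)$, according to the orientation selected. It satisfies $|H(z_i)-z_i|\le2\eta$, and
$$\int_{f(\Sigma)}|H|=\int_\Sigma|g|J_f\le\|g\|_2\|J_f\|_2\le CL^3.$$
The set $f(\Sigma)$ contains all points of depth at least $2\eta$. By the mean value property,
$$|H|\le CL/\delta^2\quad\text{at depth at least }\delta L/2,\text{ whenever }\delta L\ge t.\tag{9}$$

*The orientation is correct.* Suppose $H$ is antiholomorphic. Take $z_*$ of depth at least $L/\Lambda$. Choose $y_0,y_1,y_2$ among the $z_i$, within distance $t$ of $z_*$, $z_*+10t$ and $z_*+10it$ respectively. By (9) and Taylor's formula, there is a number $a$ with
$$y_j-y_0=a\,\overline{(y_j-y_0)}+O(t^2/L+\eta),\qquad j=1,2.$$
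Both $t/L$ and $\eta/t$ are small. The case $j=1$ gives $|a-1|<1/2$, and the case $j=2$ gives $|a+1|<1/2$. This is impossible.

*The error.* By Lemmas 3.1 and 3.3, $v$ is active and $|\pi(v)-v|\le C\ell$. So $x=f(\pi(v))$ is within $\eta$ of $v$, and $\hat x(v)=H(x)$. Apply Lemma 3.5 to $\phi(z)=H(z)-z$ with $r=\delta L/3$. It gives
$$|\hat x(v)-v|\le k^C\eta+CL\delta^{-2}e^{-ck\delta^2}.$$
Since $k\delta^2\ge C\log k$, the factor $C\delta^{-2}$ is absorbed by decreasing $c$. ∎

### E. Running time

The landmark and surface phases take polynomial time. The training phase can be made finite.

**Proposition 3.7 (Polynomial Time):** The guarantee of Theorem 3.6 is attained by an algorithm that runs in time polynomial in $L$ and the size of the graph.

*Proof:* Subdivide each flat triangle into $m^2$ similar triangles, where $m$ is a large fixed power of $L$. In (2), use the continuous piecewise affine functions $g$ with $\|\bar\partial g\|_{L^3(\Sigma)}\le1/L$, where derivatives are taken in flat coordinates. This is a convex program of polynomial size.

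The interpolant $f_m$ of $f$ has norm at most $CL^2$ and agrees with $f$ at the points $\pi_i$. At distance at least $m^{-1/3}$ from the original edges, Cauchy's estimates give $|\bar\partial f_m|\le CL\ell m^{-1/3}$. The remaining set has area at most $CL^2m^{-1/3}$. Morrey's inequality on the small triangles gives $\|\nabla f_m\|_4\le C\|\nabla f\|_4\le CL^{1/2}$. By Hölder's inequality, $f_m$ satisfies every constraint with a factor 2 to spare. The ellipsoid method therefore finds a feasible $g$ of norm at most $CL^2$ in polynomial time.

Suppose that $g$ belongs to the true orientation; otherwise conjugate it. Put $H=g\circ f^{-1}$. The $L^5$ bound for the principal solution $f^{-1}$ gives
$$\int_\Sigma J_f^{-3/2}=\int_{f(\Sigma)}J_{f^{-1}}^{5/2}\le CL^2.$$
Changing variables and applying Hölder's inequality,
$$\int_{f(\Sigma)}|\bar\partial H|^{5/2}\le C\int_\Sigma|\bar\partial g|^{5/2}J_f^{-1/4}\le CL^{-5/2+1/3}.$$
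Hence $|\mathcal C(1_{f(\Sigma)}\bar\partial H)|\le CL^{-13/15}L^{1/5}\le1$. Subtracting this function makes $H$ holomorphic. The proof of Theorem 3.6 used only the norm bound and the beacon constraints, so it applies with $\eta+1$ in place of $\eta$. ∎

## IV. Limits of Localization

An *instance* is a terrain together with an extra *query* sensor at $Lx$, linked by the usual rule. Two instances with the same beacon sites are *$p$-indistinguishable* if the data given to the algorithm can be coupled to agree with probability at least $1-p$.

If their queries are a distance $t$ apart, every algorithm errs by at least $t/2$ in one of them with probability at least $(1-p)/2$. The same holds on any event $\mathcal E$ determined by the data, with probability at least $(\Pr\mathcal E-p)/2$. For example, $\mathcal E$ may be the event that the query is connected to a beacon.

In the *base instance*, $\Omega$ is the unit disc, $\rho=4$, $R=1$, and $\nu$ is arbitrary. We call the beacons and the query *special nodes*.

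**Lemma 4.1 (Deformation):** Suppose that $k\le L$ and that the special nodes are more than 3 apart. Let $\psi:\mathbb C\to\mathbb C$ be smooth, with $\psi(b_i)=0$ for all $i$ and all derivatives of orders 0 to 3 bounded by $\varepsilon\le c$. Put $\Phi(z)=z+\psi(z)$. Then
$$\Omega'=\Phi(\Omega),\qquad R'\circ\Phi=J_\Phi^{1/2},\qquad\rho'\circ\Phi=4/J_\Phi,\qquad x'=\Phi(x)$$
define an instance. It can be coupled with the base instance so that, with probability at least $1-C\varepsilon$, the link status agrees for every pair $u,v$ such that $\psi$ is holomorphic near the segment $[u/L,v/L]$.

*Proof:* For small $\varepsilon$ the conditions on a terrain hold, and $R'$ is $C\varepsilon$-Lipschitz. Move every node by $z\mapsto L\Phi(z/L)$ and keep the fading variables. This produces the new network and fixes the beacons.

Pairs more than 2 apart are unlinked in both networks. For any other pair in the statement, put $y=u/L$, $z=v/L$ and $m=(y+z)/2$. Taylor expansion at $m$ gives
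$$\Phi(y)-\Phi(z)=\Phi'(m)(y-z)\big(1+O(\varepsilon L^{-2})\big),\qquad\frac{\Phi(y)+\Phi(z)}2=\Phi(m)+O(\varepsilon L^{-2}).$$
Since $R'(\Phi(m))=|\Phi'(m)|$, the ratio of distance to range changes by a factor $1+O(\varepsilon L^{-2})$. The expected number of these pairs whose status changes is at most $C(L^2+k)\varepsilon L^{-2}\le C\varepsilon$. ∎

### A. All algorithms, and the border problem

Here the data are the beacon positions and the whole graph, with only the special nodes labeled.

**Theorem 4.2 (Beacon Lower Bound):** For every $p>0$ there is $c>0$ with the following property. Take $1\le k\le cL$ sites in the unit disc that are more than $3/L$ apart, and let $0<\delta\le1/2$. For at least a third of the points $x$ on the circle $|x|=1-\delta$, the base instance is $p$-indistinguishable from an instance whose query is displaced by at least
$$c\big(1+L\delta^3e^{-6k\delta}\big).$$

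*Proof:* Put $a=1+\delta$ and consider the Blaschke product
$$P(z)=\prod_{i=1}^k\frac{a(z-b_i)}{a^2-\bar b_iz}.$$
It satisfies $|P|\le1$ on $B(0,a)$. By Jensen's formula, the mean of $-\log|P|$ over the circle is at most $k\log\frac{1+\delta}{1-\delta}\le3k\delta$. So $|P(x)|\ge e^{-6k\delta}$ on at least half of the circle. Removing the points within $4/L$ of a site leaves at least a third.

Let $\chi$ equal 1 on $B(0,1+\delta/4)$ and vanish outside $B(0,1+\delta/2)$, with $j$th derivatives $O(\delta^{-j})$. By Cauchy's estimates, $\psi=c\varepsilon\delta^3\chi P$ satisfies the hypotheses of Lemma 4.1, and it is holomorphic near the closed unit disc. For $\varepsilon$ small in terms of $p$, the two graphs agree with probability at least $1-p$. The query moves by at least $c\varepsilon L\delta^3e^{-6k\delta}$.

Alternatively, keep the terrain and move the query a distance $\varepsilon$ toward the center. This changes its links with probability at most $C\varepsilon$. Use whichever displacement is larger. ∎

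At $\delta=1/2$, Theorem 4.2 shows that error $\varepsilon L$ requires $k\ge\frac13\log(c/\varepsilon)$. Theorem 3.6 attains this error with $O(\log(1/\varepsilon))$ well-spread beacons at every fixed relative depth, provided $(\log L)^C/L\le\varepsilon\le c$, with constants depending on that depth. The two bounds match in order throughout this range. At $\delta=1/k$ the lower bound is $cL/k^3$, so the exponential rate cannot extend to the border.

### B. LBK vs. hop counts to beacons

Now let the data be the beacon positions and the hop counts between all pairs of special nodes, with every node allowed to relay. These are the data from which LSVM computes its estimate for the query.

**Theorem 4.3 (Hop-Count Lower Bound):** For every $p>0$ there is $c>0$ with the following property. Let $L\ge1/c$ and $2\le k\le L^c$. Let $x,b_1,\dots,b_k$ be points of the unit disc at distance at least $k^{-2}$ from one another and from the unit circle. For hop-count data, the base instance is $p$-indistinguishable from an instance in the same field whose query is displaced by at least $cLk^{-17}$.

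*Proof:* We construct a deformation that is conformal along all the relevant shortest paths. Let $\Gamma$ be the union of the segments joining the $k+1$ points, and put $w=k^{-5}/20$. The $3w$-neighborhoods of these at most $k^2$ segments cover an area of at most $3wk^{-1}<\pi k^{-6}/16$ in $B(b_i,k^{-3}/4)$. So this disc contains a point $b_i'$ at distance at least $3w$ from $\Gamma$. Put
$$P(z)=\prod_{i=1}^k\frac{z-b_i}{z-b_i'}.$$
Then $|P(x)|\ge(1-\frac1{3k})^k\ge\frac23$. Within distance $2w$ of $\Gamma$, every factor has modulus at most $1+5k^2$, and all but at most one have modulus at most $1+1/k$. Hence $|P|\le Ck^2$ there.

Let $\chi$ equal 1 within $w$ of $\Gamma$ and vanish beyond $3w/2$, with $j$th derivatives $O(w^{-j})$. Put $\psi=c\varepsilon k^{-2}w^3\chi P$. Its derivatives of order $j\le3$ are at most $\varepsilon w^{3-j}$, and its support lies in the unit disc. Apply Lemma 4.1. The field is unchanged, and the query moves by at least $c\varepsilon Lk^{-17}$.

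We claim that, w.o.p., in both networks every shortest path between special nodes stays within $wL/2$ of the segment joining its ends. In both terrains $\rho R^2=4$ and $R=1+O(\varepsilon w^2)$. Apply Lemma 3.2 at all integer points of $B(0,2L)$, with $r=L^{1/7}$. Its slopes are $s_0(1+O(\varepsilon w^2))$ for a single $s_0\in[c,C]$. Put $\xi=\varepsilon w^2+r^{-1/5}$.

Cutting a path at its successive exits from discs of radius $r/2$ gives, for all sensors,
$$h(u,v)\ge(1-C\xi)s_0|u-v|-Cr.$$
Joining active sensors spaced about $r/2$ apart along a segment gives, for active $u,v$,
$$h(u,v)\le(1+C\xi)s_0|u-v|+Cr.$$

Let $y$ lie on a shortest path between special nodes $u$ and $v$. The first and last sensors on this path are deep, and each lies on a path in $G$ of diameter at least $Lk^{-2}/2$. They are therefore active, and the upper bound applies to them. Apply the lower bound to the pieces obtained by cutting the path at $y$ and at the special nodes. Comparing the two bounds gives
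$$|u-y|+|y-v|-|u-v|\le C\xi L+Ckr\le C\varepsilon w^2L,$$
where the last step uses $k\le L^c$ and that $L$ is large. So $y$ is within $C\sqrt\varepsilon\,wL$ of the segment $uv$. This proves the claim for small $\varepsilon$.

Corresponding nodes of the two networks are at most $\varepsilon w^3L$ apart. In the coordinates of the base instance, all these shortest paths therefore lie within $0.6wL$ of $L\Gamma$, where the deformation is holomorphic. By Lemma 4.1, with probability at least $1-C\varepsilon-o(1)$, each shortest path between special nodes in either network is also a path in the other. All the observed hop counts, including the infinite ones, then agree. ∎

## V. Conclusion

In a sparse planar network with unknown, smoothly varying, isotropic propagation, $\Theta(\log n)$ beacons are necessary and sufficient to locate the interior sensors to within polylogarithmically many radio ranges. Support vector learning attains this bound when its kernel reflects the conformal structure of the graph. No method based only on hop counts to beacons can do so, and no method at all can do so up to the border.

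The results are asymptotic. Our exponents of $\log L$ are far too large for practical use, and the training phase is centralized. It remains open to close the gap between the constant and the polylogarithmic error floors, to find the exact dependence on the distance to the border, and to treat three-dimensional networks.
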